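# Local Asymptotics of One-Pass Inference with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine with $S$ states and a free clock reads $n$ independent, identically distributed observations once, and then selects one of finitely many actions. We determine what such machines can achieve, in the limit, on any compact family of alternatives which approach a given distribution at rate $n^{-1/2}$ and are uniformly differentiable in quadratic mean. If $n^{k/2}\ll S\ll n^{(k+1)/2}$ for an integer $k$, the machines are equivalent to an observer of Brownian motion with drift who may watch only $k$ directions at a time, chosen adaptively. In these problems, therefore, memory is useful only in whole counters of $\frac12\log_2 n$ bits each.

One consequence is a finite memory form of the Clarke–Barron expansion, for regular $d$-dimensional families with compact parameter set. For $1\le k<d$, the largest Kullback–Leibler distance between a given member and the Bayes mixture that the state can retain falls short of the full distance by a positive constant, which depends only on $d$ and $k$. The corresponding form of Stein's lemma is also obtained.

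## 1. Introduction

Large sample inference in regular models rests on one approximation. Near a given distribution, a sample of size $n$ is as informative as a Gaussian shift, and Le Cam's representation theorem identifies every limit of decision rules with a rule for that shift, see van der Vaart [17].

The expansion of Clarke and Barron [7] is an information theoretic expression of this fact. Let $M_n=\int P_\theta^n\,w(\theta)d\theta$ be the mixture over a smooth $d$-dimensional family with Fisher information $I(\theta)$. They show that

$$D(P_{\theta_o}^n\|M_n)=\frac d2\log\frac{n}{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)+o(1),\tag{1}$$

and that this quantity governs the average type 2 error of the Bayes test of $\theta_o$.

Such results suppose that the whole sample is available. Here we find what replaces the Gaussian shift when the sample is read once by a machine with $S_n$ states.

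One use of the memory is evident. A centered sum of $n$ bounded terms has a range of order $\sqrt n$, so about $n^{k/2}$ states suffice to run $k$ counters. The machine may read them from time to time, keep a few bits, and start $k$ other counters. We prove that, for local decision problems with finitely many actions, no machine with $o(n^{(k+1)/2})$ states does better, see Theorem 4.1. For a source with three letters, for instance, $n/\log\log n$ states are asymptotically worth no more than $\sqrt n\log\log n$ states, in every such problem.

Suppose that $n^{k/2}\ll S_n\ll n^{(k+1)/2}$ with $1\le k<d$, and that the regularity conditions of section 4 hold. We deduce that the largest part of (1) which can be retained in the state of a machine designed for $\theta_o$ is

$$\frac d2\log\frac{n}{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)-c(d,k)+o(1),\tag{2}$$

where $c(d,k)>0$ depends on neither the family nor the prior.

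Inference with finite memory goes back to Cover [8] and Hellman and Cover [12], and is surveyed by Berg, Ordentlich and Shayevitz [3]. The closest earlier results concern the coin problem. Braverman, Garg and Woodruff [5] show that $\Omega(\log n)$ bits are needed to find the majority of $n$ fair tosses. Braverman, Garg and Zamir [6] obtain the same order for detecting a bias of $n^{-1/3-\varepsilon}$, and [4], [5] give bounds for several counters. These results determine the number of bits to within a constant factor, so they do not distinguish $k$ counters from $k+1$.

Hayashi and Tan [11] use (1) to find the memory needed to store an approximately sufficient statistic computed from the whole sample. The Fisher information of a finite message or state is used for risk bounds by Barnes, Han and Özgür [2], and by Wu, Wang and Deng [18]. In spirit, our theorem resembles that of Li, Nguyen and Woodruff [14], who reduce algorithms for worst case streams with deletions to linear sketches.

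Section 2 gives the notation, and section 3 gives three applications: (A) the memory needed for sufficiency, (B) the expansion (2), and (C) the best average type 2 error. The conditions and the main theorem are in section 4. Section 5 states two bounds, from which the theorem is derived in section 6. The appendices prove the two bounds and two lemmas.

The main step is a bound on the Fisher information of the state. The law of the score of the state satisfies a heat equation with a loss term. If the machine gains information in more than $k$ directions, this equation forces the law to spread over $k+1$ dimensions, and there are too few states for that. The idea that a differential constraint and a weak type inequality together prevent a measure from concentrating is due to De Philippis and Rindler [10], see also [1]. We need a uniform parabolic version, which we obtain by stopping at successive density levels. We also use random grids, as in Nazarov, Treil and Volberg [15], a duality argument of Davie and Øksendal [9], and Krylov's method of smoothing a value function [13].

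## 2. Notation

A *machine with $S$ states* starts in a fixed state $s_0$ and moves by

$$s_t=f_t(s_{t-1},X_t,U_t)\in\{1,\dots,S\},\qquad t=1,\dots,n,$$

where the $U_t$ are independent randomizers. Its output is a function of $s_n$ with values in a finite set $\mathcal A$. The measurable maps $f_t$ are arbitrary, and may depend on $t$, on $n$, and on the problem.

Fix a distribution $P$, and let $H$ be a closed subspace of the mean zero functions in $L^2(P)$, with norm $|\cdot|$. The local alternatives $P_{n,h}$ are indexed by their scores $h$, which lie in a compact set $\mathcal H\subset H$. An *output law* is a family $Q=(Q_h(a))_{h\in\mathcal H,\,a\in\mathcal A}$ of distributions on $\mathcal A$. For a machine, $Q_h$ is the law of its output under $P_{n,h}^n$. Convergence of output laws means uniform convergence in $h$.

A *$k$-counter procedure* is a finite decision tree of some depth $N$, with leaves labeled by $\mathcal A$. Put $\delta=1/N$. Each internal node specifies orthonormal vectors $u_1,\dots,u_l\in H$, with $l\le k$, and a finite partition of $R^l$ into rectangles. At that node one observes new independent variables with laws $N(\delta\langle u_i,h\rangle,\delta)$, and moves to the child named by the rectangle in which they fall. These variables may be regarded as increments of a Brownian motion with drift $h$. Let $\mathcal P_k$ be the closed convex hull of the output laws of all $k$-counter procedures.

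Let $\Pi_j$ be the projection onto the vectors used at stage $j$, and let $G=\delta\sum_j\Pi_j$. Let $Y$ be the sum of all the observed variables, each multiplied by its vector. The likelihood ratio of the observed variables, relative to $h=0$, is $\exp(\langle h,Y\rangle-\frac12\langle h,Gh\rangle)$. The operator $G$ lies in

$$\mathcal B_k=\{B:\ 0\preceq B\preceq \mathrm{Id},\ \operatorname{tr}B\le k\},$$

and the chain rule gives

$$D(Q_h\|Q_{h'})\le\tfrac12E_h\langle h-h',G(h-h')\rangle\le\tfrac12|h-h'|^2.\tag{3}$$

By Pinsker's inequality the members of $\mathcal P_k$ are uniformly Lipschitz in $h$, so $\mathcal P_k$ is compact.

If $\dim H=d$ and $k\le d$, we say that $S_n$ *affords $k$ counters* when $S_n/n^{k/2}\to\infty$, and either $k=d$ or $S_n=o(n^{(k+1)/2})$. Logarithms are natural unless marked otherwise, $\log^-x=\max(0,-\log x)$, and $B:B'=\operatorname{tr}BB'$. The letters $c,C$ denote positive constants which may change from line to line.

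## 3. Applications

### A. *The Memory Needed for Sufficiency.*

The first application shows that each additional counter, up to the dimension of the problem, is strictly useful.

**Proposition 3.A:** Let Assumption 1 hold, where $\mathcal H$ is finite, contains $0$, and spans $H$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\sum_{h\in\mathcal H}h\otimes h$. If $S_n$ affords $k$ counters, then

$$\sup\sum_{h\in\mathcal H}D(Q_0\|Q_h)=\tfrac12(\lambda_1+\dots+\lambda_k),$$

the supremum being over all finite $\mathcal A$ and all limits $Q$ of output laws of machines with $S_n$ states.

**Proof:** By Theorem 4.1 the limits form $\mathcal P_k$. For a procedure, (3) bounds the sum by $\frac12\max_{B\in\mathcal B_k}\sum_h\langle h,Bh\rangle$, which is the stated value. The bound extends to $\mathcal P_k$ because $D$ is convex and lower semicontinuous. It is approached by a single stage which uses the first $k$ eigenvectors and a fine partition. □

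Thus $o(n^{d/2})$ states always lose information. If the scores span an infinite dimensional space, no polynomial number of states preserves every finite subproblem.

### B. *The Distance to the Bayes Mixture.*

For a parametric family write $I=I(\theta_o)$, and put

$$\theta=\theta_o+(nI)^{-1/2}h,\qquad \gamma_n=\frac{w(\theta_o)}{\sqrt{\det (nI)}}.$$

Under Assumption 2, Theorem 4.1 applies with $H=R^d$ and $\mathcal H=\{|h|\le R\}$, for each $R\ge1$. For $Q\in\mathcal P_k$ set $p(a)=Q_0(a)$ and $q_R(a)=\int_{|h|\le R}Q_h(a)dh$. Define

$$\kappa(R)=\sup_{\mathcal A,\ Q\in\mathcal P_k}\ \sum_a p(a)\log\frac{p(a)}{q_R(a)},\qquad c(d,k)=-\frac d2\log2\pi e-\lim_{R\to\infty}\kappa(R).$$

As in Proposition 3.A, the supremum may be restricted to procedures. In particular $\kappa(R)$ is nonincreasing.

Let $D_n(S)$ be the supremum, over machines with $S$ states, of the Kullback–Leibler distance from the law of $s_n$ under $P_{\theta_o}^n$ to its law under $M_n$.

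**Proposition 3.B:** Let Assumptions 2, 3 and 4 hold. If $S_n$ affords $k$ counters, $1\le k\le d$, then $D_n(S_n)$ is given by (2), and

$$\frac d2\log\frac dk-\frac{d-k}2\ \le\ c(d,k)\ \le\ \frac d2\log\frac dk.\tag{4}$$

In particular $c(d,d)=0$, and $c(d,k)>0$ for $k<d$. If $S_n=o(\sqrt n)$, then $D_n(S_n)-\frac d2\log n\to-\infty$.

**Proof:** We begin with (4). Use $d$ stages, which watch the $d$ cyclic sets of $k$ consecutive coordinates. Then $G=(k/d)\mathrm{Id}$. Refining the partitions, and extending the integral over $h$ to $R^d$, gives $\kappa(R)\ge\frac d2\log\frac{k}{2\pi ed}$. This is the right side of (4).

For the left side, data processing bounds the value of any procedure by

$$-E_0\log\int_{|h|\le R}e^{\langle h,Y\rangle-\langle h,Gh\rangle/2}dh.$$

Let $\bar Y=Y1\{|Y|\le R/2\}$. Let $\xi$ be $N(0,(d/k)\mathrm{Id})$, conditioned on $|\xi|\le R/2$. Apply Jensen's inequality to the integral, using the density of $\bar Y+\xi$ for fixed $\bar Y$. Since $G\preceq\mathrm{Id}$, the logarithm of the integral is at least

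$$\tfrac12|\bar Y|^2-\frac d{2k}\operatorname{tr}G+\frac d2\log\frac{2\pi ed}{k}-o(1)$$

as $R\to\infty$. Now $E_0|Y|^2=E_0\operatorname{tr}G\le k$. Also $E_0|Y|^4\le C$, because $E_0e^{\langle h,Y\rangle}\le e^{|h|^2/2}$. Taking expectations gives the left side of (4).

Next we bound $D_n$ from above. For a machine, let $p(s)=P_{\theta_o}^n(s_n=s)$, and let

$$q(s)=\gamma_n^{-1}\int_{|h|\le R}P_\theta^n(s_n=s)\,w(\theta)d\theta,\qquad \rho=q/p.$$

The distance retained by the machine is at most $-\log\gamma_n-E\log\rho$, where $E$ refers to $\theta_o$.

The variable $\rho$ is at least the conditional expectation, given $s_n$, of $\frac12\int_{|h|\le1}(p^n_\theta/p^n_{\theta_o})dh$, for large $n$. The function $(\log^-x)^2$ is convex and nonincreasing. So Jensen's inequality and Assumption 4 give

$$E(\log^-\rho)^2\le C.\tag{5}$$

Also $\sum_sq(s)\le C_R$.

Divide $[-1/\varepsilon,1/\varepsilon]$ into intervals of length at most $\varepsilon$, and add the two remaining half lines. Let the output $a$ name the piece which contains $\log\rho$, and let $\bar\rho=q(a)/p(a)$. On the bounded pieces, $|\log\rho-\log\bar\rho|\le\varepsilon$. On the lower half line, $\log\bar\rho\le0$, and the contribution to $-E\log\rho$ is at most $C\varepsilon$ by (5). The upper half line has probability $p^*\le C_Re^{-1/\varepsilon}$, and contributes at most $p^*\log(C_R/p^*)$ to $E\log\bar\rho$. Hence $-E\log\rho\le-E\log\bar\rho+o(1)$ as $\varepsilon\to0$, uniformly in large $n$.

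The output set no longer depends on $n$. By Theorem 4.1(a), every subsequence has a further subsequence along which the output laws converge to a member of $\mathcal P_k$. The bound (5) holds for $\bar\rho$ as well. So an output with $p(a)\to0$ contributes at most $\sqrt{Cp(a)}$ to $-E\log\bar\rho$, and the other terms converge. Letting $\varepsilon\to0$,

$$\limsup\,[D_n(S_n)+\log\gamma_n]\le\kappa(R)$$

for every $R$. For $k=0$ the laws $Q_h$ do not depend on $h$, so $\kappa(R)\to-\infty$. This proves the last assertion.

Finally we bound $D_n$ from below. Run the screening machine of Lemma C.2 on the first $\lfloor\varepsilon n\rfloor$ observations. If it stops with a label, output the label. If it passes, use Theorem 4.1(b) on the remaining $n'$ observations to imitate a procedure whose value is within $\varepsilon$ of $\kappa(R)$. Since $k\ge1$, there are enough states for both steps.

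Divide the mixture probabilities by $\gamma_{n'}$. By Lemma C.2(i), the labels contribute at least $-C\varepsilon\log(1/\varepsilon)$ to the resulting distance, and the probability of passing under $\theta_o$ is at least $1-C\varepsilon$. The normalized mixture probability of an output $a$ is at most $q_R(a)+t_a+o(1)$, where $t_a$ comes from $|h|>R$. By Lemma C.2(ii), $\sum_at_a\le t(R)$, where $t(R)\to0$ as $R\to\infty$ for fixed $\varepsilon$.

The loss caused by the $t_a$ is

$$\sum_ap(a)\log\Big(1+\frac{t_a}{q_R(a)}\Big)\le\Big(t(R)\sum_a\frac{p(a)^2}{q_R(a)}\Big)^{1/2}\le C\sqrt{t(R)}.$$

Here we used $\log(1+x)\le\sqrt x$, and then Jensen's inequality over $|h|\le 1$ with the Gaussian bound $\sum_aQ_0(a)^2/Q_h(a)\le e^{|h|^2}$. Now let $n\to\infty$, $R\to\infty$ and $\varepsilon\to0$, in that order. □

### C. *An Application to Testing.*

Consider tests of $\theta=\theta_o$ with type 1 error at most $\alpha\in(0,1)$. Let $\alpha_2(n,S)$ be the least $M_n$-probability of acceptance among such tests computed by machines with $S$ states. Define

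$$\tau_{d,k}(\alpha)=\lim_{R\to\infty}\min\{q_R(\text{accept}):\ Q\in\mathcal P_k,\ p(\text{accept})\ge1-\alpha\}.$$

The minimum is nondecreasing in $R$. Let $v_d(\alpha)$ be the volume of the centered ball in $R^d$ which has standard normal probability $1-\alpha$.

**Proposition 3.C:** Let Assumptions 2 and 3 hold. If $S_n$ affords $k$ counters, $1\le k\le d$, then

$$\alpha_2(n,S_n)=(\tau_{d,k}(\alpha)+o(1))\frac{w(\theta_o)}{n^{d/2}\sqrt{\det I(\theta_o)}},$$

and $v_d(\alpha)\le\tau_{d,k}(\alpha)\le(d/k)^{d/2}v_d(\alpha)$. If $S_n=o(\sqrt n)$, then $n^{d/2}\alpha_2(n,S_n)\to\infty$.

**Proof:** The upper bound on $\tau_{d,k}$ comes from the cyclic procedure above, accepting when $Y$ lies in a ball, approximated by rectangles. For the lower bound, reveal the whole Brownian motion. The likelihood ratio integrated over $|h|\le R$ increases with the norm of the endpoint. So a ball is optimal by the Neyman–Pearson lemma, and its value tends to $v_d(\alpha)$. Being finite and convex, $\tau_{d,k}$ is continuous on $(0,1)$.

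Restrict the mixture to $|h|\le R$ and apply Theorem 4.1(a). This gives $\liminf\alpha_2/\gamma_n\ge\tau_{d,k}(\alpha)$. It holds also for $k=0$, where the right side is infinite.

For the reverse inequality, screen as in Proposition 3.B, and reject if a label is produced. Otherwise imitate a minimizing law for radius $R$ and level $\alpha-2C\varepsilon$. For large $n$ the level is at most $\alpha$, and

$$\alpha_2\le\gamma_{n'}[\tau_{d,k}(\alpha-2C\varepsilon)+t(R)+o(1)].$$

Take the same three limits as before. □

**Remark:** The order $n^{-d/2}$ found in [7] is thus attained as soon as $S_n\gg\sqrt n$, whatever the dimension. Further memory changes only the constant.

## 4. Conditions and the Main Result

The main theorem needs only the first of the following conditions. The others are used in the parametric applications.

**Assumption 1:** The set $\mathcal H\subset H$ is compact, and

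$$\sup_{h\in\mathcal H}\int\Big[\sqrt n\big(\sqrt{dP_{n,h}}-\sqrt{dP}\big)-\tfrac12h\sqrt{dP}\Big]^2\to0.$$

The sample space is arbitrary, and $H$ may be infinite dimensional.

**Assumption 2:** The set $\Theta\subset R^d$ is compact, with $\theta_o$ in its interior. The map $\theta\mapsto P_\theta$ is continuous in total variation, and $P_\theta\ne P_{\theta_o}$ for $\theta\ne\theta_o$. It is differentiable in quadratic mean at $\theta_o$, with $I(\theta_o)$ positive definite.

**Assumption 3:** The prior density $w$ on $\Theta$ is bounded, and is continuous and positive at $\theta_o$.

**Assumption 4:** Under $P_{\theta_o}$, the first two moments of $\log(p_{\theta_o}/p_\theta)$ are $O(|\theta-\theta_o|^2)$ as $\theta\to\theta_o$.

**Theorem 4.1:** Let Assumption 1 hold, let $\mathcal A$ be finite, and let $k\ge0$ be an integer.

(a) Suppose that $S_n=o(n^{(k+1)/2})$, or that $\dim H\le k$. Then, for every sequence of machines with $S_n$ states, the distance from the output law to $\mathcal P_k$ tends to zero.

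(b) Suppose that $S_n/n^{k/2}\to\infty$. Then every member of $\mathcal P_k$ is the limit of the output laws of a sequence of machines with $S_n$ states.

**Proof:** See section 6.

**Remark:** When $S_n$ is of exact order $n^{k/2}$, $k\ge1$, the theorem places the set of limits between $\mathcal P_{k-1}$ and $\mathcal P_k$, but does not identify it. The proof gives no rate of convergence.

## 5. Two Bounds

Let $Z=Z(X)$ be a bounded vector in $R^d$ with mean zero and identity covariance under $P$. Put $Z_t=Z(X_t)$, and

$$Y_t=E[Z_1+\dots+Z_t\mid s_t].$$

If $Z$ is the score of one observation, then $Y_t$ is the score of the state, and $E|Y_t|^2$ is the trace of its Fisher information.

**Proposition 5.1:** For each integer $k\ge0$ and each $\varepsilon>0$, there is an $a>0$ such that every machine with at most $an^{(k+1)/2}$ states satisfies

$$E|Y_n|^2\le(k+\varepsilon)n.$$

**Proof:** See appendix A.

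The second bound compares a sequence of weakly informative experiments with a $k$-counter procedure. Let $\mathcal H=\{h_1,\dots,h_q\}\subset R^d$, and let $c_{ia}\in[-1,1]$. Put

$$\Phi(x)=\max_a\sum_ic_{ia}x_i,\qquad V=\max_{Q\in\mathcal P_k}\sum_{i,a}c_{ia}Q_{h_i}(a).$$

Products of vectors in $R^q$ are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Proposition 5.2:** Let $\delta=1/N$, and let $R_1,\dots,R_N$ be adapted random vectors in $[0,\infty)^q$. Suppose that, conditionally on the past, $R_j$ has mean $\mathbf 1$ and

$$E|R_j-\mathbf 1|^3\le C_0\delta^{3/2},\qquad|\operatorname{Cov}(R_{j,i},R_{j,l})-\delta\langle h_i,B_jh_l\rangle|\le C_0\delta^{3/2}$$

for all $i,l$, where $B_j\in\mathcal B_k$ may depend on the past. Then for each $\varepsilon>0$,

$$E\,\Phi(R_1\cdots R_N)\le V+\varepsilon+C\sqrt\delta,$$

where $C$ depends only on $\varepsilon$, $C_0$ and $\mathcal H$.

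**Proof:** See appendix B.

## 6. Proof of the Main Theorem

The total variation distance between two $n$-fold products is at most $\sqrt n$ times the Hellinger distance between the factors. By Assumption 1, the distance between $P^n_{n,h}$ and $P^n_{n,h'}$ is therefore at most $\frac12|h-h'|+o(1)$, uniformly on $\mathcal H$. Together with (3), this allows us to replace $\mathcal H$ by a finite net $\{h_1,\dots,h_q\}$.

*Part (a).* Identify the span of the net with $R^d$ by an orthonormal basis. By truncating, centering and orthonormalizing, we can approximate this basis in $L^2(P)$ by the coordinates of a vector $Z$ as in section 5. The Hellinger bound then allows us to replace $P_{n,h_i}$ by the law with density $1+\langle h_i,Z\rangle/\sqrt n$ relative to $P$. The error is arbitrarily small, uniformly over machines.

Since $\mathcal P_k$ is compact and convex, it is enough to show that, for each array $c_{ia}\in[-1,1]$,

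$$\limsup_{n\to\infty}\sum_{i,a}c_{ia}P^n_{n,h_i}(\text{output}=a)\le V.\tag{6}$$

Fix $N$, and divide the sample into $N$ consecutive blocks, of lengths $n_j=\delta n+O(1)$. Under each hypothesis, the states at the ends of the blocks form a Markov chain. The vector of likelihood ratios of this chain, relative to $P$, is $R_1\cdots R_N$, where

$$R_{j,i}=E\Big[\prod_{t\in\text{block }j}\Big(1+\frac{\langle h_i,Z_t\rangle}{\sqrt n}\Big)\ \Big|\ \text{the states at both ends of block }j\Big].$$

The output is a function of the last state, so the sum in (6) is at most $E\Phi(R_1\cdots R_N)$.

We check the conditions of Proposition 5.2, given the state at the start of block $j$. For $r=1,\dots,4$, the $r$th moment of the product converges to $\exp(r(r-1)\delta|h_i|^2/2)$. So its fourth central moment is at most $C\delta^2$ for large $n$, and Jensen's inequality gives the third moment condition.

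Next, the product equals $1+n^{-1/2}\langle h_i,\sum Z_t\rangle$ plus a remainder whose second moment is

$$(1+|h_i|^2/n)^{n_j}-1-n_j|h_i|^2/n\le C\delta^2.$$

Let $B$ be the covariance matrix of the conditional expectation of $n_j^{-1/2}\sum Z_t$, given the state at the end of the block. Then $0\preceq B\preceq\mathrm{Id}$, and

$$\operatorname{Cov}(R_{j,i},R_{j,l})=\delta\langle h_i,Bh_l\rangle+O(\delta^{3/2}).$$

Given its starting state, the block is read by a machine with $S_n$ states. So Proposition 5.1 gives $\operatorname{tr}B\le k+o(1)$, uniformly in that state. If $\dim H\le k$, this holds with no restriction on $S_n$. Thus $B$ is within $o(1)$ of $\mathcal B_k$.

For large $n$, Proposition 5.2 therefore applies with a constant $C_0$ which does not depend on $N$. Letting $n\to\infty$, $N\to\infty$ and $\varepsilon\to0$ gives (6).

*Part (b).* Fix a procedure of depth $N$ and a number $\varepsilon>0$. Replace each of its finitely many vectors $u$ by a function $\tilde u$ with $|\tilde u-u|\le\varepsilon$ which takes finitely many rational values. Let $b$ be a common denominator of these values.

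The machine uses one block of $\lfloor n/N\rfloor$ observations for each stage. It stores the current node, and one register for each vector $u$ at that node. After $t$ observations of the block, the register holds the integer

$$\sum_{i\le t}b\,\tilde u(X_i)-\lfloor t\,b\,E_P\tilde u\rfloor.$$

Under $P_{n,h}$, the mean of $\tilde u$ is $E_P\tilde u+n^{-1/2}\langle\tilde u,h\rangle+o(n^{-1/2})$, and the covariances converge to those under $P$. By Kolmogorov's inequality there is a constant $C_1$ such that, with probability at least $1-\varepsilon$, no register leaves $[-C_1\sqrt n,C_1\sqrt n]$. If one does, the machine enters an absorbing state.

At the end of the block, the machine divides the registers by $b\sqrt n$ and applies the partition at the node. By the central limit theorem, the transition probabilities converge to those of the procedure as $n\to\infty$ and then $\varepsilon\to0$.

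For fixed $\varepsilon$, the number of states is $O(n^{k/2})$, which is eventually below $S_n$. A finite mixture of procedures costs only a constant factor more. A diagonal argument now gives every member of $\mathcal P_k$. □

## Appendix A

**Proof of Proposition 5.1:** Since $E|Y_n|^2\le dn$, we may assume that $m=k+1\le d$. It is enough to show that $\limsup E|Y_n|^2/n\le k$ along any sequence of machines with $S/n^{m/2}\to0$. Let $|Z|\le b$, with $b\ge1$. In this appendix $C$ depends only on $d$ and $b$.

*Step 1: an equation for the law of the score.* The pair $(X_{t+1},U_{t+1})$ is independent of the past, so $Y_{t+1}=E[Y_t+Z_{t+1}\mid s_{t+1}]$. Hence $\xi_t=Y_t+Z_{t+1}-Y_{t+1}$ has conditional mean zero given $s_{t+1}$. Define a measure on $R^d$, with positive semidefinite matrices as values, by

$$A_t(\cdot)=2E\int_0^1(1-v)\,\xi_t\xi_t^T\,1\{Y_{t+1}+v\xi_t\in\cdot\}\,dv.$$

Taylor's formula gives, for smooth $\varphi$,

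$$E\varphi(Y_{t+1})=E\varphi(Y_t+Z_{t+1})-\tfrac12\int\nabla^2\varphi:dA_t.\tag{7}$$

On the points $z=(t,y)$ of $R\times R^d$, define

$$\mu=\sum_{t=0}^{n-1}\delta_t\otimes\operatorname{Law}(Y_t),\qquad A=\sum_{t=0}^{n-1}\delta_t\otimes A_t,\qquad B=\mu\,\mathrm{Id}-A,\qquad\nu=\mu+\operatorname{tr}A.$$

Taking $\varphi=|y|^2$ in (7) shows that the total mass of $\operatorname{tr}B$ is $E|Y_n|^2$. It follows that the total mass of $\nu$ is at most $(1+d)n$. Also $B\preceq\mu\,\mathrm{Id}$.

Now let $\varphi(t,y)$ be smooth and vanish unless $0<t<n-1$. Apply (7) to $\varphi(t,\cdot)$ and sum over $t$. This gives

$$\int\dot\varphi\,d\mu+\tfrac12\int\nabla^2\varphi:dB=0,\tag{8}$$

where $\nabla$ and $\Delta$ act on $y$, and

$$\dot\varphi(t,y)=E\varphi(t,y+Z)-\varphi(t-1,y)-\tfrac12\Delta\varphi(t,y).$$

Let $U(z,r)=\{(t',y'):|t'-t|\le r^2,\ |y'-y|_\infty\le r\}$. By Taylor's formula, $|\dot\varphi(z)-\partial_t\varphi(z)|$ is at most $C$ times the oscillation of $(\partial_t\varphi,\nabla^2\varphi)$ on $U(z,b)$.

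*Step 2: tiles of increasing density.* Fix $\eta\in(0,1)$, and let $K$ be a large power of two. Let $\Lambda>1$ and $L$ be the constants of Lemma C.1.

Let $\ell^*$ be the first power of two which is at least $\sqrt n$. For $\ell=1,2,4,\dots,\ell^*$, partition $R\times R^d$ into the lattice translates of $[0,\ell^2)\times[0,\ell)^d$. Shift all these nested partitions by one vector, to be chosen below. We call their members *tiles*, and write $\ell(T)$ for the size of a tile $T$. Put

$$T^\circ=\{z:U(z,\ell(T)/K)\subset T\},\qquad\vartheta(T)=\frac{n^{m/2}\mu(T)}{\ell(T)^{m+2}}.$$

Call $T$ *admissible* if its time interval lies in $(0,n-1)$ and

$$0<\mu(T)\le K^{m+2}\mu(T^\circ).\tag{9}$$

Let $\mathcal S_1$ consist of the maximal admissible tiles. Let $\mathcal S_{j+1}$ consist, for each $T\in\mathcal S_j$, of the tiles which are maximal among the admissible $T'\subset T$ with $\vartheta(T')\ge\Lambda\vartheta(T)$. These families are finite. Each such $T'$ has at most half the size of $T$, and

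$$\sum_{T'\in\mathcal S_{j+1},\,T'\subset T}\Big(\frac{\ell(T')}{\ell(T)}\Big)^{m+2}\le\sum_{T'}\frac{\mu(T')}{\Lambda\mu(T)}\le\frac1\Lambda.\tag{10}$$

Let $\Omega_j$ be the union of the tiles in $\mathcal S_j$. We claim that there are integers $J=J_n\to\infty$, and shifts, for which

$$\mu(\Omega_J^c)\le Cn/K+o(n).\tag{11}$$

To prove this, put $\Lambda_1=K^{m+2}\Lambda$, and let $J\to\infty$ so slowly that $S\Lambda_1^{3J}=o(n^{m/2})$. Define

$$\vartheta(z,r)=\frac{n^{m/2}\mu(U(z,r))}{r^{m+2}}.$$

Each $Y_t$ takes at most $S$ values. So $\vartheta(z,1)\ge\Lambda_1^{3J}$, except on a set of $\mu$-measure at most $nS\Lambda_1^{3J}n^{-m/2}=o(n)$. Discard this set, and also the points whose time is within $n/K$ of $0$ or $n$.

For a remaining point $z$, and $J<i\le3J$, let $r_i$ be the largest power of two with $\vartheta(z,r_i)\ge\Lambda_1^i$. These radii are nonincreasing in $i$ and do not depend on the shift. Since $\mu(U(z,r))\le3r^2$ for $r\ge1$, they are $o(\sqrt n)$, uniformly.

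Let $T_i$ be the tile of size $Kr_i$ which contains $z$. Call $i$ *good* if $U(z,2r_i)\subset T_i$. In that case $U(z,r_i)\subset T_i^\circ$. Any tile $T$ containing $z$ lies in $U(z,\ell(T))$. So, by the maximality of $r_i$, a good $T_i$ is admissible for large $n$, and

$$\vartheta(T_i)\ge K^{-m-2}\Lambda_1^i,\qquad\vartheta(T)<\Lambda_1^i\ \text{ for every tile }T\supset T_i.\tag{12}$$

Let $i_1<i_2<\cdots$ be the good indices. We show by induction that $T_{i_j}$ lies in a tile of $\mathcal S_j$. This is clear for $j=1$. If $T_{i_j}\subset T\in\mathcal S_j$, then $T_{i_{j+1}}\subset T$, and (12) gives $\vartheta(T_{i_{j+1}})\ge\Lambda\Lambda_1^{i_j}>\Lambda\vartheta(T)$. So $T_{i_{j+1}}$ lies in a tile of $\mathcal S_{j+1}$. Thus $z\in\Omega_J$ whenever at least $J$ of the $2J$ indices are good.

Choose the shift uniformly from $[0,\ell^{*2})\times[0,\ell^*)^d$. Each index fails to be good with probability at most $C/K$. By Markov's inequality, $z\notin\Omega_J$ with probability at most $2C/K$. Fubini's theorem now provides a shift satisfying (11).

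*Step 3: a level at which little changes.* Let $F$ be the density of the pair $(\mu,B)$ with respect to $\nu$, so that $|F|\le C$. Let $F_j$ be its conditional expectation under $\nu$, given the field generated by $\mathcal S_1,\dots,\mathcal S_j$. The tiles of $\mathcal S_j$ are atoms of this field.

Fix an integer $g$ with $2^g\ge2Kb$. Martingale increments are orthogonal, and the sets $\Omega_j$ decrease. So

$$\sum_{j\le J-g}\Big[\int|F_{j+g}-F_j|^2d\nu+\nu(\Omega_j\setminus\Omega_{j+g})\Big]\le Cgn.$$

Since $J\to\infty$, the Cauchy–Schwarz inequality gives an index $j\le J-g$ with

$$\int|F_{j+g}-F_j|\,d\nu+\nu(\Omega_j\setminus\Omega_{j+g})=o(n).\tag{13}$$

Let $\mathcal G$ consist of the tiles $T\in\mathcal S_j$ which meet $\Omega_{j+g}$ and have $\operatorname{tr}B(T)>(k+\eta)\mu(T)$. Since $\operatorname{tr}B\le d\,\mu$, relations (11) and (13) give

$$E|Y_n|^2\le(k+\eta)n+d\sum_{T\in\mathcal G}\mu(T)+Cn/K+o(n).\tag{14}$$

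*Step 4: the tiles in $\mathcal G$ have little mass.* Fix $T\in\mathcal G$, and put $\beta=B(T)/\mu(T)$. Then $\beta\preceq\mathrm{Id}$ and $\operatorname{tr}\beta>k+\eta$. Hence all the eigenvalues of $\beta$ exceed $-d$, and at least $m$ of them exceed $\eta/d$.

By (10), Lemma C.1 applies to $T$ and the tiles of $\mathcal S_{j+1}$ inside it. Let $\varphi$ be the resulting function. Since $\ell(T)\ge2^g\ge2Kb$, both $\varphi$ and $\dot\varphi$ vanish outside $T$. So (8) can be written as

$$-\int_T\big(\partial_t\varphi+\tfrac12\beta:\nabla^2\varphi\big)d\mu=\int_T(\dot\varphi-\partial_t\varphi)\,d\mu+\tfrac12\int_T\nabla^2\varphi:(dB-\beta\,d\mu).\tag{15}$$

By part (i) of the lemma, the set $T\setminus\Omega_{j+g}$ contributes at most $CL\,\nu(T\setminus\Omega_{j+g})$, in absolute value, to each integral.

Next let $T''\subset T$ be a tile of $\mathcal S_{j+g}$. It lies in a tile $T'\in\mathcal S_{j+1}$ with $\ell(T')\ge2^{g-1}\ell(T'')\ge2^{g-1}$. By part (ii), both $|\dot\varphi-\partial_t\varphi|$ and the oscillation of $\nabla^2\varphi$ are at most $CL2^{-g}$ on $T''$. Also, because $B(T)-\beta\mu(T)=0$,

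$$|B(T'')-\beta\mu(T'')|\le C\int_{T''}|F_{j+g}-F_j|\,d\nu.$$

These estimates bound the right side of (15). For the left side use part (iii) of the lemma, followed by (9). The result is

$$\frac{\mu(T)}{2K^{m+2}}\le\mu(T^\circ)-\frac{\mu(T)}{2K^{m+2}}\le CL\Big[\nu(T\setminus\Omega_{j+g})+2^{-g}\nu(T)+\int_T|F_{j+g}-F_j|\,d\nu\Big].$$

Sum over $\mathcal G$, and use (13) and (14). We obtain

$$\limsup\frac{E|Y_n|^2}n\le k+\eta+CLK^{m+2}2^{-g}+C/K.$$

The constant $L$ does not depend on $g$. Let $g\to\infty$, then $K\to\infty$, and then $\eta\to0$. □

## Appendix B

**Proof of Proposition 5.2:** For $x\in[0,\infty)^q$, let $V_j(x)$ be the supremum of $\sum_{i,a}c_{ia}x_iQ_{h_i}(a)$ over $k$-counter trees with $j$ stages, each of length $\delta$. Then $V_0=\Phi$ and $V_N(\mathbf 1)\le V$. Each $V_j$ is positively homogeneous, and is 1-Lipschitz for the norm $|x|_1$.

Let $\Pi$ be a projection of rank at most $k$, let $\xi$ be standard normal in $R^d$, and put

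$$\Gamma_{\Pi,i}=\exp\big(\sqrt\delta\langle h_i,\Pi\xi\rangle-\tfrac\delta2|\Pi h_i|^2\big).$$

Use $\Pi$ at the first stage, and continue nearly optimally. By homogeneity, $V_{j+1}(x)\ge EV_j(x\bar\Gamma)$, where $\bar\Gamma$ is the conditional expectation of $\Gamma_\Pi$ given the rectangle observed. Refining the partition gives $V_{j+1}(x)\ge EV_j(x\Gamma_\Pi)$.

We may assume $\varepsilon<1$. Let $\zeta$ have a smooth density $\psi$ supported in $[1-\varepsilon',1+\varepsilon']^q$, where $\varepsilon'=\varepsilon/(2q)$. Put $W_j(x)=EV_j(x\zeta)$. Then

$$|W_j(x)-V_j(x)|\le\varepsilon'|x|_1,\qquad W_{j+1}(x)\ge EW_j(x\Gamma_\Pi).\tag{16}$$

For $v$ with positive coordinates,

$$W_j(xv)=\int V_j(xy)\,\psi(y/v)\prod_iv_i^{-1}\,dy.$$

So the derivatives of $v\mapsto W_j(xv)$, up to order three, are at most $C|x|_1$ on $[\frac12,2]^q$, uniformly in $j$ and $N$. The same function is $C|x|_1$-Lipschitz on $[0,\infty)^q$. Consequently its second order Taylor expansion at $\mathbf 1$ has remainder at most $C|x|_1|v-\mathbf 1|^3$ on all of $[0,\infty)^q$.

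Let $\Sigma$ be its Hessian at $\mathbf 1$. Suppose that a vector $R$ satisfies the conditions of the proposition, with matrix $B$. Then

$$EW_j(xR)=W_j(x)+\frac\delta2\sum_{i,l}\Sigma_{il}\langle h_i,Bh_l\rangle+O(|x|_1\delta^{3/2}).$$

The same expansion holds for $\Gamma_\Pi$, with $B=\Pi$.

The middle term is linear in $B$. Moreover $\mathcal B_k$ is the convex hull of the projections of rank at most $k$. To see this, diagonalize, and note that the polytope $\{v\in[0,1]^d:\sum v_i\le k\}$ has its vertices in $\{0,1\}^d$. Therefore (16) gives

$$EW_j(xR)\le W_{j+1}(x)+C|x|_1\delta^{3/2}.$$

Apply this conditionally to $R_N,R_{N-1},\dots,R_1$, and use $E|R_1\cdots R_j|_1=q$. This gives $EW_0(R_1\cdots R_N)\le W_N(\mathbf 1)+C\sqrt\delta$. The first part of (16) completes the proof. □

## Appendix C

The first lemma supplies the test function used in appendix A, and keeps the notation of that appendix. It rests on the following case of the Calderón–Zygmund theorem, see Stein [16], chapter I, section 5.

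On $R\times R^m$ put $\varrho=|t|^{1/2}+|x|$. Suppose that a convolution operator is bounded on $L^2$, and is given away from the origin by a kernel $\chi$ with

$$|\chi|\le C\varrho^{-m-2},\qquad|\nabla\chi|\le C\varrho^{-m-3},\qquad|\partial_t\chi|\le C\varrho^{-m-4}.$$

Then the image $v$ of any $\psi\in L^1\cap L^2$ satisfies $|\{|v|>a\}|\le C'\|\psi\|_1/a$ for all $a>0$. The constant $C'$ depends only on $m$, $C$ and the $L^2$ norm of the operator.

**Lemma C.1:** Given $d$, $m\le d$, $\eta$ and $K$, there are constants $\Lambda>1$ and $L$ with the following property. Let $\beta$ be a symmetric matrix with eigenvalues in $[-d,1]$, at least $m$ of which exceed $\eta/d$. Let $T$ be a tile, and let $\{T'\}$ be a finite family of tiles in $T$ with $\sum(\ell(T')/\ell(T))^{m+2}\le1/\Lambda$. Then there is a smooth $\varphi$, supported in $\{z:U(z,\ell(T)/(2K))\subset T\}$, such that:

(i) the pair $\mathcal D\varphi=(\partial_t\varphi,\nabla^2\varphi)$ is bounded by $L$ everywhere;

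(ii) $|\mathcal D\varphi(z')-\mathcal D\varphi(z)|\le Lr/\ell(T')$ whenever $z\in T'$, $r>0$ and $z'\in U(z,r)$;

(iii) $-\partial_t\varphi-\frac12\beta:\nabla^2\varphi\ge1_{T^\circ}-\frac12K^{-m-2}$ on every $T'$.

**Proof:** By the scaling $\ell^2\varphi(t/\ell^2,y/\ell)$, we may take $T=[0,1)^{d+1}$. Let $\Pi$ be the projection onto the span of the top $m$ eigenvectors of $\beta$. Identify this span with $R^m$, and let $\beta_0$ be the restriction of $\beta$ to it. We project points by $(t,y)\mapsto(t,\Pi y)$. In this proof $C$ depends only on $d$ and $\eta$.

Let $g_s$ be the normal density on $R^m$ with covariance $s\beta_0$, and define

$$\mathcal Rf(t,x)=\int_0^\infty e^{-s}\,(g_s*f(t+s,\cdot))(x)\,ds.$$

For smooth $f$ with compact support, $u=\mathcal Rf$ solves

$$u-\partial_tu-\tfrac12\beta_0:\nabla^2u=f.\tag{17}$$

The operator $\mathcal K=\nabla^2\mathcal R$ has the bounded Fourier multiplier $-\omega\omega^T/(1-i\tau+\frac12\omega^T\beta_0\omega)$. Up to reflection, its kernel is $e^{-s}\nabla^2g_s(x)1\{s>0\}$. This kernel satisfies the three estimates above, and is integrable outside the unit ball. The same is true of the adjoint $\mathcal K^*$.

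Let $O$ be the projection of the union of the sets $U(z,2\ell(T'))$, over all $T'$ and all $z\in T'$. Then $|O|\le\sigma$, where $\sigma=C/\Lambda$. Let $\mathbb B$ be an open ball, of radius depending only on $d$, which contains the closure of $O$ and the closure of the projection of $T$. Let $\mathbb B'$ be the concentric ball whose radius is larger by one. Put

$$\mathcal V=\Big\{f:\ 1_O\le f\le1_{\mathbb B'},\ \int f\le2\sigma\Big\}.$$

We claim that some $f\in\mathcal V$ has $|\mathcal Kf|\le\lambda$ almost everywhere on $\mathbb B$, where $\lambda$ depends only on $d$, $\eta$ and $\sigma$.

Suppose that no $f$ does so for a given $\lambda$. The restrictions to $\mathbb B$ of the functions $\mathcal Kf$, $f\in\mathcal V$, form a weakly compact convex subset of $L^2(\mathbb B)$. It can therefore be strictly separated from the set of functions bounded by $\lambda$. Both sets are bounded in $L^2$, so the separating matrix function $\psi$ can be taken smooth, with compact support in $\mathbb B$ and $\|\psi\|_1=1$. With $v=\mathcal K^*\psi$, we then have

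$$\int fv>\lambda\quad\text{for all }f\in\mathcal V.\tag{18}$$

The function $v=\mathcal R^*(\sum_{i,l}\partial_i\partial_l\psi_{il})$ is integrable and has integral zero. The integrability of the kernel gives $\int_{(\mathbb B')^c}|v|\le C$. By the weak type inequality, $|\{|v|>a\}|\le\sigma$ for $a=C/\sigma$. So the indicator $f$ of $O\cup(\mathbb B'\cap\{|v|>a\})$ belongs to $\mathcal V$, and

$$\int fv=-\int(1-f)v\le a|\mathbb B'|+C.$$

This contradicts (18) if $\lambda=a|\mathbb B'|+C$, and the claim follows.

Convolve the function given by the claim with a smooth probability density of very small support. We obtain a smooth $f$ with $0\le f\le1$ and $\int f\le2\sigma$, which equals one on the projection of each $U(z,\ell(T'))$, $z\in T'$. The function $u=\mathcal Rf$ satisfies $|\nabla^2u|\le\lambda$ on these projections and on the projection of $T$.

Split the integral defining $u$ at $s_0=\sigma^{2/(m+2)}$. For $\sigma<1$ this gives

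$$|u|+|\nabla u|\le C\sqrt{s_0}+C\sigma s_0^{-(m+1)/2}\le C\sigma^{1/(m+2)}.\tag{19}$$

By (17), $|\partial_tu|\le C(1+\lambda)$ wherever $|\nabla^2u|\le\lambda$.

Let $\phi$ be a fixed smooth function with values in $[0,1]$, which equals one on $T^\circ$ and has the support required of $\varphi$. Put $\varphi(t,y)=\phi(t,y)u(t,\Pi y)$. By (17) and (19),

$$-\partial_t\varphi-\tfrac12\beta:\nabla^2\varphi\ge\phi(t,y)f(t,\Pi y)-C_K\sigma^{1/(m+2)}.$$

Choose $\Lambda$ so large that the last term is at most $\frac12K^{-m-2}$. This proves (iii). It also fixes $\lambda$, and (i) follows.

For (ii), let $z\in T'$ and $\ell=\ell(T')\le1$. The projection of $U(z,\ell)$ contains the parabolic cylinder of radius $\ell$ about the projection of $z$. On that cylinder, $u-1$, $\nabla u$, $\nabla^2u$ and $\partial_tu$ are solutions of (17) with right side zero, and are bounded by $C(1+\lambda)$. After multiplication by $e^{-t}$, they solve a backward heat equation.

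By the interior estimates for that equation, their space derivatives are at most $C(1+\lambda)/\ell$, and their time derivatives at most $C(1+\lambda)/\ell^2$, on the cylinder of radius $\ell/2$. This gives (ii) for $r\le\ell/(2\sqrt d)$. For larger $r$ it follows from (i), after increasing $L$. □

The second lemma removes the distant part of the mixture in section 3. As there, $h=(nI)^{1/2}(\theta-\theta_o)$.

**Lemma C.2:** Under Assumptions 2 and 3 there are constants $c,C$ such that the following holds for each small $\varepsilon$ and all large $n$. Put $x_j=\varepsilon2^{-j}$. There is a machine with at most $C\sqrt n$ states, which reads at most $\varepsilon n$ observations and either passes or stops with a label $j\ge1$, such that:

(i) $P_{\theta_o}^n(\text{label }j)\le Cx_j$ and $M_n(\text{label }j)\le C\gamma_nx_j^{-d}$;

(ii) $P_\theta^n(\text{pass})\le e^{-c\varepsilon|h|^2}$ whenever $|h|\ge C/\varepsilon$.

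**Proof:** There are events $G_1,\dots,G_r$ such that, for all $\theta\in\Theta$,

$$\max_i|P_\theta(G_i)-P_{\theta_o}(G_i)|\ge c|\theta-\theta_o|.$$

Indeed, the gradients at $\theta_o$ of the functions $P_\theta(G)$ span $R^d$, because $I(\theta_o)$ is nonsingular. This deals with a neighborhood of $\theta_o$. Finitely many further events deal with the rest of $\Theta$, by continuity and compactness.

Let $J$ be the largest index with $x_J\ge n^{-1/2}$. The machine works through the levels $j=J,J-1,\dots,1$. At level $j$ it takes each $G_i$ in turn, and counts its occurrences among $\lfloor x_jn/r\rfloor$ new observations. If a running count differs from its mean under $\theta_o$ by more than $\sqrt n$, the machine stops with label $j$. This requires $O(\sqrt n)$ states.

Kolmogorov's inequality gives the first bound in (i). If $|h|\ge C/x_j$, one of the final counts at level $j$ has its mean displaced by at least $cx_j|h|\sqrt n\ge2\sqrt n$. By Hoeffding's inequality, level $j$ is then passed with probability at most $e^{-cx_j|h|^2}$. The case $j=1$ is (ii).

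Integrating against the bounded prior shows that level $j$ is passed with $M_n$-probability at most $C\gamma_nx_j^{-d}$. A label $j<J$ can occur only after level $j+1$ is passed, which gives the second bound in (i). For $j=J$ that bound holds because $\gamma_nx_J^{-d}\ge c$. □

## References

[1] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, "Dimensional estimates and rectifiability for measures satisfying linear PDE constraints," *Geom. Funct. Anal.*, vol. 29, pp. 639–658, 2019.

[2] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[3] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: a survey," arXiv:2312.15225.

[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," arXiv:2403.20283, 2024.

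[5] M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE Symp. Foundations of Computer Science*, 2020.

[6] M. Braverman, S. Garg and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE Symp. Foundations of Computer Science*, 2021; ECCC report TR21-083.

[7] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inform. Theory*, vol. 36, pp. 453–471, 1990.

[8] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[9] A. M. Davie and B. Øksendal, "Analytic capacity and differentiability properties of finely harmonic functions," *Acta Math.*, vol. 149, pp. 127–152, 1982.

[10] G. De Philippis and F. Rindler, "On the structure of $\mathcal A$-free measures and applications," *Ann. of Math.*, vol. 184, pp. 1017–1039, 2016.

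[11] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," *IEEE Trans. Inform. Theory*, vol. 64, pp. 875–888, 2018.

[12] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[13] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations," *St. Petersburg Math. J.*, vol. 9, pp. 639–650, 1998.

[14] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. ACM Symp. Theory of Computing*, 2014.

[15] F. Nazarov, S. Treil and A. Volberg, "The $Tb$-theorem on non-homogeneous spaces," *Acta Math.*, vol. 190, pp. 151–239, 2003.

[16] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton: Princeton University Press, 1993.

[17] A. W. van der Vaart, *Asymptotic Statistics.* Cambridge: Cambridge University Press, 1998.

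[18] Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
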